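# A criterion for piecewise analyticity of Lipschitz minimizers in scalar analytic variational problems with degenerate Weierstrass and Legendre conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar problem of the classical calculus of variations with a real-analytic integrand that is superlinear in the velocity. The integrand need not be convex, and the Weierstrass and Legendre conditions may degenerate to any order. We prove that all Lipschitz strong local minimizers are piecewise analytic if and only if the integrand has no *neutral face*. A neutral face is a family of double supporting lines for which one explicit equality holds on an open set of the $(t,x)$-plane. When there is none, every Lipschitz extremal satisfying the Weierstrass condition has finitely many angular points, and along it the two conditions degenerate only at finitely many points and on finitely many intervals. Examples show what fails for two unknown functions and for $C^\infty$ integrands.

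**Keywords:** calculus of variations, strong local minimum, degeneration at a point (on an interval), angular point, chattering, subanalytic function.

## 1. Introduction and Problem Statement

Consider the problem
$$J(x)=\int_{t_0}^{t_1}L(t,x,\dot x)\,dt\to\min,\qquad x(t_0)=x_0,\quad x(t_1)=x_1,\tag{1.1}$$
over scalar Lipschitz functions whose graphs lie in an open set $\Omega\subset\mathbb R^2$. Throughout we assume:

**(A)** $L$ is real-analytic on $\Omega\times\mathbb R$, and $L(t,x,v)/|v|\to+\infty$ as $|v|\to\infty$, locally uniformly in $(t,x)$.

A function is *piecewise analytic* if it is piecewise $C^1$, with finite one-sided limits of the derivative, and is analytic outside a finite set. Put
$$H(t,x,p)=\max_v\,\{pv-L(t,x,v)\}.\tag{1.2}$$
The maximizers are called *contact velocities*. The function $H$ is locally Lipschitz and semiconvex. Its subdifferential $\partial H$ is the convex hull of the vectors $(-L_t,-L_x,v)$ over the contact velocities.

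Along a strong local minimizer the Euler and Weierstrass conditions hold. Hence there is a Lipschitz function $p$ such that, almost everywhere,
$$\dot x=\zeta_p,\quad \dot p=-\zeta_x\quad\text{for some }\zeta\in\partial H(t,x,p).\tag{1.3}$$
We call any Lipschitz solution of (1.3) a *Pontryagin extremal*. Lipschitz strong local minimizers of the convexified problem also satisfy (1.3); see [3].

Mardanov, Melikov and Melik [11] obtained necessary conditions when the Weierstrass or Legendre condition degenerates at a point or on an interval. As is customary, they take the extremal to be piecewise smooth. This leaves a prior question: does that setting cover the degenerate problem, or can angular points and points of degeneration accumulate? In optimal control, switchings do accumulate for polynomial data (Fuller [8]).

For $L_{vv}>0$, analyticity of Lipschitz minimizers is classical, and Clarke and Vinter [4] studied the points of infinite derivative for polynomial integrands. For analytic control problems, Sussmann obtained regularity on a dense open set [13], and finiteness of switchings for time-optimal single-input control-affine systems in the plane [14]. Written as a control system, (1.1) has three state variables (time, position, cost) and is not affine in the control. Boarotto and Sigalotti [2] proved that the singular set is countable for generic single-input systems. Agrachev and Motta [1] obtain piecewise regularity for a class of scalar nonconvex integrands under additional conditions. We know of no finiteness theorem for (1.1) that allows arbitrary degeneration.

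**Definition 1.1.** A *neutral face* consists of a nonempty open set $O\subset\Omega$ and analytic functions $P$ and $v_-<v_+$ on $O$, such that $v_\pm$ are contact velocities for $p=P(t,x)$ and
$$L_t(t,x,v_+)-L_t(t,x,v_-)+v_-L_x(t,x,v_+)-v_+L_x(t,x,v_-)\equiv0\quad\text{on }O.\tag{1.4}$$

For a function $P(t,x)$ write
$$\Delta_P=P_t+\partial_x\big[H(t,x,P(t,x))\big].$$
Differentiating $H(P)=Pv_\pm-L(v_\pm)$ shows that the left side of (1.4) equals $(v_+-v_-)\Delta_P$. Thus (1.4) says that the form $P\,dx-H(P)\,dt$ is closed.

We prove that, under (A), neutral faces are the only obstruction to piecewise analyticity (Theorems 4.1 and 4.2). The reason is that the Hamiltonian flow preserves area, whereas an extremal oscillating infinitely often near a point would describe loops of shrinking area. We turn this into an energy inequality. The use of $\Delta_P$ goes back to Miele [12], and Proposition 2.3 adapts the argument of Grigoriev and Singer [9] on exponents of formal solutions of differential equations.

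Section 2 derives formulas for the increment of the energy. Section 3 treats an extremal near one point, and Section 4 treats the whole interval. Section 5 contains examples.

## 2. Formulas for the increment of the energy

In Sections 2 and 3, $(x,p)$ is a Pontryagin extremal on $[0,t_1]$ with $x(0)=0$. We put $s=\log t$, and "eventually" means "for all small $t>0$".

Every $v$ belongs to $\partial_pH(t,x,p)$ for exactly one value $p=\pi(t,x,v)$. Otherwise $H$ would be affine on an interval of $p$, with the single contact velocity $v$, contradicting $p=L_v$. The function $\pi$ is continuous, and it is nondecreasing in $v$. We restrict all variables to a large compact box, so that $H$ and $\pi$ are globally subanalytic.

A *Puiseux curve* is a subanalytic germ $\gamma(t)$, that is, a convergent Puiseux series. *Tame* means definable in $\mathbb R_{\rm an,exp}$. We use the following known facts.

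**(T1)** [7] Tame functions of $t$ are eventually $C^2$ and monotone, and tame sets admit tame selections. So a tame inequality holds eventually on a tame set once it holds eventually along every tame curve in that set. For subanalytic data, Puiseux curves suffice. If $g$ is tame and $g=O(|s|)$, then $dg/ds-g/s\to0$.

**(T2)** [5] Parametric integrals of bounded subanalytic functions over bounded intervals are tame.

**(T3)** (Preparation theorem [10].) Let $\Phi(t,\xi;u)$ be a subanalytic family. There are finitely many rational *critical exponents*, and finitely many pairs $(a,b)$, with the following property. Fix $u$ and an interval $(\alpha,\alpha')$ free of critical exponents. For small $\eta$, on the region
$$t<\eta,\qquad t^{\alpha'}/\eta<\xi<\eta t^\alpha,$$
either $\Phi\equiv0$, or $\Phi$ is analytic and $|\Phi|\asymp t^a\xi^b$ for one of these pairs. In the latter case $(t\partial_t,\xi\partial_\xi)\log|\Phi|\to(a,b)$ uniformly as $\eta\to0$. The value $\alpha'=\infty$ is allowed. Also, for a single function $\Phi(t,z)$, all but finitely many $z_0$ have a neighbourhood on which, eventually, $\Phi$ is analytic and $|\Phi_z|\le C|\Phi|$.

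**(T4)** [6] Globally subanalytic functions are piecewise given by expressions in restricted analytic functions, field operations and roots. The pieces are defined by sign conditions on such expressions.

**Charts.** We use *linear* charts $x=X(s,z)=\gamma+t^\alpha z$, with $\alpha\ge1$ and $z$ bounded, and *logarithmic* charts $X=\gamma\pm e^z$, with $e^z=O(t)$. In a chart, the momentum $\mathsf p=X_zp=O(t)$ and the Hamiltonian $\mathcal H=tH-X_sp$ again satisfy (1.3), with $s$ as time.

A *gauge* is a momentum field $P(s,z)$ such that $P$ and $\mathcal H(P)$ are smooth. In a chart we put $\Delta_P=P_s+\partial_z[\mathcal H(P)]$, which is $tX_z$ times the former $\Delta_P$. Let $P_\beta$ be the momentum of the lines $z=\beta s+\text{const}$, and let $\Delta_\beta=\Delta_{P_\beta}$. Put
$$h_{P,\beta}(q)=\mathcal H(P+q)-\mathcal H(P)-\beta q.$$
We consider this function for $q\ge0$ if $P\ge P_\beta$, and for $q\le0$ if $P\le P_\beta$. It is convex, and $0<h\le qh_q$ for $q\ne0$.

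A *state* is a point $(t,x,p)$ together with some $\zeta\in\partial H$. All derivatives of $H$ are computed with $\zeta$. By semiconvexity, the chain rule holds with any $\zeta$ whenever both a curve and $H$ along it are differentiable. A *test curve* is a tame curve of states parametrized by $t$. A prime denotes the $s$-derivative along a test curve. The symbol $d/ds$ denotes the derivative prescribed by (1.3) at the same state.

Given a gauge $P$, a function $S$ with $S_z=P$, and smooth functions $\varphi(s,z)$ and $\omega(s,z)$, define
$$q=\mathsf p-P,\quad K=\mathcal H(P+q)-\mathcal H(P)-\varphi q,\quad W=S_s+\mathcal H(P),\quad \mathcal E=K+W-\omega.\tag{2.1}$$
Write $\Delta=\Delta_P$, so that $W_z=\Delta$. Suppose $\omega=0$ on a curve $x=\Gamma(t)$ whose slope in the chart is $\varphi$. On that curve,
$$\mathcal E=t\Big(H-\dot\Gamma p+\frac{d}{dt}S(t,\Gamma(t))\Big),\tag{2.2}$$
which does not involve the chart or the gauge.

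**Proposition 2.1.** *We have*
$$\frac{dz}{ds}=K_q+\varphi,\qquad \frac{dq}{ds}=-\Delta-K_z-\varphi_zq.\tag{2.3}$$
*If $\varphi=\beta$ is constant and $\omega=0$, then $d\mathcal E/ds=D\mathcal E$, where $D=\partial_s+\beta\partial_z$ at fixed $q$. In general, if $e(s)$ is the value of $\mathcal E$ along a test curve, then*
$$\frac{d\mathcal E}{ds}-e'=-K_q(q'+\varphi_zq)+(K_z+\Delta)(\varphi-z')-\omega_z(K_q+\varphi-z').\tag{2.4}$$
*Along a test curve, $K_qq'\ge(1-o(1))\,qK_q$ whenever $qK_q\ge0$.*

**Proof.** Equations (2.3) restate (1.3), and the formula $d\mathcal E/ds=D\mathcal E$ follows from them. For (2.4), substitute (2.3) into $\mathcal E_z(dz/ds-z')+\mathcal E_q(dq/ds-q')$. Finally, $q=O(t)$, so l'Hôpital's rule gives $q'/q\ge1-o(1)$ unless $q\equiv0$. ∎

**Proposition 2.2.** *Let $h(u,q)$ be subanalytic, locally Lipschitz, and convex in $q\in[0,q_0]$, with $h(u,0)=0<h(u,q)$ for $q>0$. Let $\partial$ be a subanalytic vector field in $u$. There are positive subanalytic functions $\kappa,\tilde\kappa$ such that, outside a nowhere dense set of $u$,*
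$$|\partial h|\le2\big(|\partial\log\kappa|+|\partial\log\tilde\kappa|\big)\,qh_q\qquad\text{for all }q.$$
*If $h$ depends subanalytically on parameters, so do $\kappa$ and $\tilde\kappa$.*

**Proof.** Let $B(u)$ be the supremum of $|\partial h|/(qh_q)$ over the points at which $h$ is analytic. For generic $u$ it is finite. Near $q=0$ this follows from the Puiseux expansion with parameters, and elsewhere $qh_q\ge h$ is bounded below.

Select a point $q=\kappa(u)$ at which the ratio is at least $B/2$, and put $\tilde\kappa=h(u,\kappa)$. At that point $\partial h=\partial\tilde\kappa-h_q\,\partial\kappa$ and $\tilde\kappa\le qh_q$, which gives the bound. It extends to all subgradients by limits and convex combinations. ∎

Write $j\gamma=(\gamma,\gamma',\gamma'')$, with derivatives taken in $s$.

**Proposition 2.3.** *Let $\gamma_0$ be a Puiseux curve and let $\gamma_{l+1}=\gamma_l+c_lt^{\alpha_l}$, where $c_l\neq0$ and the $\alpha_l$ are rational, strictly increasing and bounded. Let $\Phi(t,U)$, $U\in\mathbb R^3$, be globally subanalytic, and put $Y_l=(U-j\gamma_l)/t^{\alpha_{l-1}}$. For large $l$, bounded $Y_l$ and small $t$, either $\Phi\equiv0$, or*
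$$\Phi=t^{r}A(t^{1/k},Y_l),\tag{2.5}$$
*where $A$ is analytic and $A(0,\cdot)$ is a nonzero constant.*

**Proof.** First suppose that (2.5) holds for some $l$ with $A$ analytic near $0$ and $A(0,\cdot)\not\equiv0$. Let $d_l$ be the order of $A(0,\cdot)$ at $0$. Substitute
$$Y_l=t^{\alpha_l-\alpha_{l-1}}(c_lu_l+Y_{l+1}),\qquad u_l=(1,\alpha_l,\alpha_l^2).$$
The new leading coefficient is a polynomial in $Y_{l+1}$ of degree at most $d_l$. If its degree is $d_l$, its top form is the lowest form of $A(0,\cdot)$. Hence $d_l$ decreases to a constant $d$, and from then on the leading coefficient is one fixed form of degree $d$.

Suppose $d\ge1$. Then some $U$-derivative $\Phi_1$ of $\Phi$, of order $d-1$, equals $t^{\sigma+\alpha_l}(\lambda(Y_{l+1})+o(1))$ for all large $l$. Here $\sigma\in\mathbb Q$ and the linear form $\lambda\ne0$ are fixed. Therefore
$$\Phi_1(t,j\gamma_l)=t^{\sigma+\alpha_l}\big(-c_l\lambda(u_l)+o(1)\big),$$
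and $\lambda(u_l)\ne0$ for all but two values of $l$.

The exponents of the series $\Phi_1(t,j\gamma_l)$ lie in the group generated by $\alpha_0,\dots,\alpha_{l-1}$ and a fixed rational number. By induction, all $\alpha_l$ lie in one discrete group. This is impossible for a bounded increasing sequence, so $d=0$.

Thus every function of the form (2.5) eventually becomes zero or a power of $t$ times a unit. In particular, its sign becomes constant. The class of such functions is therefore closed under field operations, roots and restricted analytic functions. Now apply (T4). ∎

Call a strip between two lines of slope $\beta$ *regular* if, eventually, $P_\beta$ is a gauge there and
$$|\partial_z\Delta_\beta|\le C|\Delta_\beta|,\qquad |h_z|\le Cqh_q\quad\text{for }h=h_{P_\beta,\beta}.$$
In linear charts we use only $\beta=0$.

**Proposition 2.4.** *Let $\Gamma$ be the middle line of a regular strip that $x$ crosses in both directions at arbitrarily small times. Suppose $\Delta=\Delta_\beta\ne0$. Then, at arbitrarily small times, $x$ crosses $\Gamma$ in the direction of $\operatorname{sign}\Delta$ with $h\ge2c_0|\Delta|$. The constant $c_0>0$ depends only on $C$ and the width of the strip.*

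**Proof.** We have $|\Delta|\asymp t^a$ on the strip, for some $a$. Along Puiseux curves in the strip, $z'-\beta\to0$, so $D\Delta/\Delta\to a$. By subanalyticity the convergence has a power rate. Taking $W=\int_\Gamma^z\Delta$, we get $DW=aW+O(t^{a+\eta})$ for some $\eta\in(0,1/4)$.

Along Puiseux test curves,
$$Dh=h'-(z'-\beta)h_z-q'h_q\le h'-\tfrac34h.$$
This is at most $ah$ if $h$ has order at most $a+\frac12$ in $t$, and it is at most $O(t^{a+1/2})$ otherwise. Hence $\frac{d}{ds}[t^{-a}(h+W)]\le C't^\eta$.

Integrate this over a passage from $\Gamma$ to the side of the strip on which $W>0$. At the end of the passage, $t^{-a}W$ is at least a fixed multiple of $t^{-a}|\Delta|$. The claim follows. ∎

## 3. Behaviour of an extremal near a point

**Theorem 3.1.** *Assume (A) and that $L$ has no neutral face. For every Pontryagin extremal and every Puiseux curve $\gamma$, the difference $x-\gamma$ is eventually positive, eventually negative, or eventually zero.*

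Let $\mathcal C$ be the set of Puiseux curves that $x$ meets at arbitrarily small positive times. We treat first the case of one such curve, and then show that two are impossible.

**Lemma 3.1.** *If $\mathcal C=\{\gamma\}$, then eventually $x=\gamma$.*

**Proof.** Since $\gamma\pm t^k\notin\mathcal C$, we have $|x-\gamma|=O(t^k)$ for every $k$. Suppose that $x$ makes infinitely many excursions from $\gamma$. On each side where it does, use the logarithmic chart with $\xi=e^z$, the gauge $P_\lambda$ and $h=h_{P_\lambda,\lambda}$, where $\lambda$ is large. By (T3) and Proposition 2.2, on some region $0<\xi<t^k$ the function $\Delta$ has constant sign and $|h_z|\le Cqh_q$.

At both ends of an excursion, $z-\lambda s\to-\infty$. So $dz/ds>\lambda$ at some time and $dz/ds<\lambda$ at a later time, and $q$ vanishes in between. By (2.3) this excludes $\Delta<0$. If $\Delta\equiv0$, then $q\equiv0$. In that case $\partial_p\mathcal H(P_\lambda)$ is a nontrivial interval at points arbitrarily flat with respect to $\gamma$, hence on an open set, and this gives a neutral face. Thus $\Delta>0$.

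The integral $W=\int_{-\infty}^z\Delta$ converges, because $\partial_sP_\lambda=O(\xi)$ and $\mathcal H(P_\lambda)$ has a limit as $\xi\to0$. By (T3), $W\asymp t^a\xi^b$ with $b>0$, and $DW\le CW$.

We claim that $Dh\le C_1h$ on some region $0<\xi<t^k$, for suitable $\lambda$ and $C_1$. Otherwise select a violating value $q=\kappa(t,\xi;\lambda,C_1)$. At that value, $Dh=D[h(\kappa)]-h_qD\kappa$. The exponents of $\kappa$ and $h(\kappa)$ lie in a finite set independent of $\lambda$ and $C_1$. The $\xi$-exponent of $\kappa$ is at least $1$. Hence $D\log|\kappa|>0$ for large $\lambda$, and then $D\log h(\kappa)<C_1$ for large $C_1$. This is a contradiction.

So $\mathcal E=h+W$ satisfies $d\mathcal E/ds\le C\mathcal E$. It is positive during excursions and continuous across $\gamma$. If it is positive at a zero of $x-\gamma$, then $p\ne\pi(t,\gamma,\dot\gamma)$ and the zero is isolated. Integrating backwards gives $\mathcal E\ge ct^C$ for all small $t$. But whenever $q=0$, we have $\mathcal E=W=O(t^k)$ for every $k$. ∎

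From now on suppose that $\mathcal C$ contains two curves $\gamma_1\ne\gamma_2$. Both are $O(t)$.

### 3.1. Dissection of a neighbourhood of the point

A *node* $(\gamma,\alpha_0)$ is a sector $|x-\gamma|\le e^{-A}t^{\alpha_0}$, where $A$ may be taken as large as needed. In its two logarithmic charts consider the gauges $P_\beta$ and $P_\beta-2\Delta_\beta$, wherever they lie in our compact range of momenta. With the slopes as parameters, apply (T3) to the following families:

- these gauges $P$ and the functions $\mathcal H(P)$ and $\Delta_P$;
- the functions $P-\tilde P$, $\Delta_P\pm\Delta_{\tilde P}$ and $h_{\tilde P,\beta}(P-\tilde P)$;
- the functions $\kappa,\tilde\kappa$ attached to $h_{P,\beta}$ by Proposition 2.2.

Choose rationals $\alpha_0<\alpha_1<\dots\to\infty$ that include all critical exponents above $\alpha_0$. For consecutive ones, $\alpha$ and $\alpha+\delta$, the region
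$$(\alpha+\delta)s+A\le z\le\alpha s-A$$
is called a *wedge*.

Take $A$ large. On the wedge enlarged by one unit at each end, every listed function is zero or comparable to a monomial. Its logarithmic derivatives are bounded by $C$, and $|h_z|\le Cqh_q$. The constant $C$ depends only on the node and on an upper bound for $\alpha$. So we may, and do, take the steps $\delta$ small in terms of $C$.

Let $|\beta-\alpha|\le3\delta$ and $P_\beta\le\tilde P\le P\le P_{\beta+3\delta}$, and put $m=P-\tilde P$. Then
$$\tfrac23m\le\Delta_P-\Delta_{\tilde P}\le Cm.\tag{3.1}$$
Indeed, the difference equals $m_s+\beta m_z+g_z$, where $g=h_{\tilde P,\beta}(m)\le3\delta m$. If $m\asymp t^a\xi^b$, then $m=O(\xi)$ gives $a+b\alpha\ge1$, and (3.1) follows.

Let $P_1\le P_2$ be the momenta of two such slopes, with corresponding $\Delta_1\le\Delta_2$. If $\Delta_1\le0<\Delta_2$, then (3.1) gives
$$P^\flat:=\max(P_1,P_2-2\Delta_2),\qquad -C\Delta_2\le\Delta_{P^\flat}\le0.\tag{3.2}$$
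The last inequality is strict if $\Delta_1<0$.

Between two consecutive wedges lies a compact range of $z$ in the linear chart $(\gamma,\alpha_i)$. Call $z_0$ *exceptional* if no strip around it is regular, or if it equals $\limsup z$ or $\liminf z$ along the extremal as $t\to0$. There are finitely many exceptional values, by (T3) and Proposition 2.2. We take $A$ so large that finite nonzero values of these two limits lie outside the enlarged wedges.

Around each exceptional $z_0$ in the range, cut out a new node $(\gamma+z_0t^{\alpha_i},\alpha_i)$. The remaining regular strips are called *bands*.

Start the process in the linear chart $(\gamma_1,1)$, with $0$ also declared exceptional. Include the order of $\gamma_2-\gamma_1$ among the exponents of the node $(\gamma_1,1)$. For that exponent $\liminf z<\limsup z$, so $x$ crosses some band $T$ infinitely often. Fix $T$.

We add one stopping rule. On the space of 2-jets $(t,x,v,w)$ consider $\pi$, $\pi_v$, $\ell=v\pi-H(\pi)$, the Euler expression
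$$\pi_t+v\pi_x+w\pi_v-\ell_x,$$
and the functions $\kappa,\tilde\kappa$ for $H(\pi+q)-H(\pi)-vq$ with $\partial=\partial_x,\partial_v$. Call a node other than $(\gamma_1,1)$ *simple* if all these functions satisfy the conclusion of Proposition 2.3 on the jets $j\gamma+O(t^{\alpha_0})$.

In a simple node, $\Delta_\beta$ is $tX_z$ times the Euler expression, so its sign is independent of $\beta$. Only the gauges $P_\beta$ will then be needed. Their differences $m$, and the functions $g$, are first and second integrals of $\pi_v$. Thus the estimates above hold with no critical exponents, and all strips are regular. In such a node we choose the $\alpha_i$, $i\ge1$, to avoid the at most two exponents for which $\limsup z$ or $\liminf z$ is finite and nonzero. A simple node then produces no new nodes.

The dissection is now fixed. Let $n$ be a large integer and $N=4n+1$. In each node, stop at the first exponent $\beta\ge N$, and call the remaining sector $|x-\gamma|\le Yt^\beta$ a *core*.

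Only finitely many pieces remain. Otherwise König's lemma gives an infinite chain of nodes with exponents below $N$. By Proposition 2.3, such a chain contains a simple node, which is impossible.

Discard the pieces that $x$ eventually avoids. The others are stacked one above another. All but the first and the last are *inner*: $x$ crosses them infinitely often in both directions, including a fixed enlargement in the case of bands and wedges. Each of the two *terminal* pieces is a core or a wedge. In a terminal wedge, the distance of $x$ from the entrance is unbounded, and $x$ stays more than one unit from the far end. For large $n$, terminal wedges do not depend on $n$.

### 3.2. Construction of the energy

We choose a gauge on each piece. Let $S(t,x)$ be the integral of the gauge in $x$ from the lowest boundary. It is continuous, and it is tame by (T2). We then define $\mathcal E$ by (2.1) and attach to each piece a tame *level* $r(s)$.

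At the boundaries of the pieces, $\varphi$ will be the slope of the boundary and $\omega$ will vanish. So $\mathcal E$ is continuous across them, by (2.2).

For a line $\Gamma$ as in Proposition 2.4, with its own gauge, put $r_\Gamma=W+c_0|\Delta|$. On the lines used below, $K\ge h$ and $\omega=0$. Hence, at arbitrarily small times,
$$x\text{ crosses }\Gamma\text{ in the direction of }\operatorname{sign}\Delta\text{ with }\mathcal E\ge r_\Gamma+c_0|\Delta|.\tag{3.3}$$
If $\Delta\equiv0$, the inequality holds at every crossing.

Our aim is to prove that, along test curves with $e>r$,
$$\frac{d\mathcal E}{ds}-e'\le-\frac K2\le-\frac{e-r}2.\tag{3.4}$$

**Bands.** Take $P=P_0$ and $\varphi=\omega=0$. Let $r$ be the larger of the values $r_\Gamma$ on the two sides. Since $W$ is monotone in $z$, we have $K\ge e-r+c|\Delta|$. Along a test curve $z'\to0$, so (2.4) gives (3.4).

**Inner wedges.** The upper end has slope $\beta_1=\alpha$, and the lower end has slope $\beta_2=\alpha+\delta$. Write $P_j,\Delta_j$ for these slopes, and $d_j$ for the $z$-distance from end $j$.

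On the *collar* $d_j\le1$ use the gauge $P_j$. In the *middle*, between the two *junctions* $d_j=1$, use a gauge $P_*$ chosen as follows.

- If $\Delta_1\ge0$, take $P_1$. Otherwise, if $\Delta_2\le0$, take $P_2$.
- Suppose $\Delta_1<0<\Delta_2$ and $\Delta_2\le|\Delta_1|$. The gauges $P_2$ and $P^\flat$ give opposite signs of $\Delta$. Take the one for which $W$ increases towards the end where the monomial comparable to $\Delta_2$ is larger.
- If $\Delta_1<0<\Delta_2$ and $|\Delta_1|<\Delta_2$, make the symmetric choice.

Put $\Delta_*=\Delta_{P_*}$ and $m_j=|P_*-P_j|$. By (3.1) and (3.2),
$$m_j+|\Delta_*|\le C|\Delta_j|,\qquad j=1,2.\tag{3.5}$$
Call the end towards which $W$ increases in the middle the *summit*; if $\Delta_*\equiv0$, take either end. Our choice ensures the following alternative.

**(∗)** Either $\Delta_1,\Delta_2,\Delta_*$ have the same strict sign, or the oscillation of $W$ across the middle is $O(|s|\,|\Delta_j|)$, with $\Delta_j$ evaluated at the summit $j$.

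In the middle put $\varphi=\beta_1$ for $q\ge0$ and $\varphi=\beta_2$ for $q\le0$. In each collar, interpolate linearly in $d_j$ between this value and $\beta_j$. Then $K=h_{P_j,\beta_j}$ on the branch of $q$ that points out of the wedge. On the branch that points into it,
$$K=h_{P_j,\beta_j}+\delta d_j|q|.$$

At a junction, $S$ is continuous, so the jumps satisfy $[S_s]=-\beta_j[P]$. Hence $K+W$ jumps by $(\varphi-\beta_j)[P]$. On passing into the middle, this is $0$ on the outward branch and $\delta m_j$ on the inward branch. We cancel the latter by putting, on that branch,
$$\omega=\delta\,(2-d_j)\,m_j\big|_{d_j=1}\qquad(1\le d_j\le2).$$
Elsewhere $\omega=0$. The function $W$ itself increases by an amount in $[0,\delta m_j]$ on passing into the middle.

Let $r$ be the maximum of $r_\Gamma$ over the two ends and the two junctions, computed from the collar side. Then
$$r-W\ge c|\Delta|\ \text{ everywhere},\qquad r-W\ge cm_j\ \text{ for }d_j\le2,\tag{3.6}$$
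with $c$ independent of $\delta$. The first bound follows from (3.5), the monotonicity of $W$ on each of the three parts, and $|\Delta_z|\le C|\Delta|$. In the collars it implies the second. For $1\le d_j\le2$, combine it with $r-W\ge c|\Delta_j|-C|\Delta_*|$.

If $d_j\le2$ and $\mathsf p$ lies between $P_*$ and $P_j$, then $K\le\delta m_j$, so $\mathcal E\le r$. All discontinuities of $\mathcal E$ lie in this set. Therefore, where $\mathcal E>r$, the energy is continuous and $q$ has a locally constant nonzero sign. Moreover, $|q|\ge m_j$ there whenever $\omega_z\ne0$.

Now take a test curve with $e>r$. By (T1), $|\varphi-z'|\le\delta+o(1)$. We also have
$$|\varphi_z|\le\delta,\qquad |h_z|\le CqK_q,\qquad |\Delta|\le CK,\qquad |\omega_z|\le C\delta\min(|q|,K).$$

The only remaining term in (2.4) comes from differentiating $\delta d_j|q|$. It equals $-\delta|q|(\delta d_j+d_j')$. Since $d_j$ is tame, bounded and nonnegative, $d_j'\ge-o(d_j)$. So this term is at most $o(K)$.

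Thus the right side of (2.4) is at most $-(1-C\delta)qK_q$. This proves (3.4).

**Terminal wedges.** After replacing $z$ by $-z$ if necessary, the entrance is the lower end. Denote its slope by $\beta_2$ and the distance from it by $d$. The far end has slope $\beta_2-\delta$. Put $\tilde\beta=\beta_2-3\delta$.

The extremal enters with $\mathsf p\ge P_2$ and later returns. By (2.3) this forces $\Delta_2>0$. There are two cases.

*Absorbing case: $\Delta_{\tilde\beta}\le0$.* Form $P^\flat$ from the slopes $\tilde\beta$ and $\beta_2$. By (2.3), (3.2) and Gronwall's inequality, $\mathsf p\ge P^\flat$ throughout each visit. At the return, $P^\flat\le\mathsf p\le P_2$, so $h_{P_2,\beta_2}\le6\delta\Delta_2<c_0\Delta_2$.

We define $\mathcal E$ only on the entrance line $\Gamma$ and put $r=r_\Gamma$. Every return then has $\mathcal E<r$.

*Elastic case: $\Delta_{\tilde\beta}>0$.* Use $P_2$ for $d\le1$ and $P_*=P_{\tilde\beta}$ for $d\ge1$. Then (3.5) holds for $j=2$.

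For $q\ge0$, let $\varphi$ decrease linearly from $\beta_2$ to $\tilde\beta$ on $0\le d\le1$, and define $\omega$ as before with $3\delta$ in place of $\delta$. For $q\le0$, let $\varphi=\beta_2$ on $d\le1$, and let it decrease linearly to $\beta_2-2\delta$ on $1\le d\le2$. Further on, $\varphi$ is constant on each branch.

Let $r$ be the maximum of $r_\Gamma$ for the lines $d=0,1$ and of $W|_{d=3}$. On $d\le2$ the preceding proof gives (3.6) and (3.4). Here one uses that, for $q\le0$ and $d\ge1$, we have $K=h_{P_*,\tilde\beta}+\sigma|q|$ with $\sigma\ge\delta$ and $|\sigma_z|\le2\delta$. Hence $|K_z|\le CqK_q$.

On $d\ge2$, every test curve has $-3\delta-o(1)\le\varphi-z'\le-\delta+o(1)$. So (2.4) gives
$$\frac{d\mathcal E}{ds}-e'\le-\frac K2-\frac\delta2\Delta_*.\tag{3.7}$$

**Cores.** Here we use the original variables. Let $\xi=x-\gamma$ and take the gauge $P(t)=\pi(t,\gamma,\dot\gamma)$. Put
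$$\mathcal E=t\big[H-(\dot\gamma+\beta\xi/t)(p-P)+S_t\big],$$
which agrees with (2.2) on the boundary. Let $r$ be the value of $\mathcal E$ at $\xi=0$, $p=P$. Then
$$\mathcal E-r=t\big[H(t,x,p)-H(t,x,P)-\dot\gamma(p-P)\big]+O(t^N).$$
In particular $\mathcal E\ge r-O(t^N)$, and $d(\mathcal E-r)/ds$ is bounded. By convexity,
$$t(\dot x-\dot\gamma)(p-P)\ge\mathcal E-r-O(t^N).\tag{3.8}$$

Let $\chi$ be $\xi$ truncated to $[-Yt^\beta,Yt^\beta]$, and define on all pieces
$$\Psi=t^{-2n}\chi\,(p-P).$$
Then $\Psi=O(t^{2n+1})$, and the same bound holds for $\Psi'$ along test curves. It also holds for $d\Psi/ds$ outside the core. Inside the core, $d\Psi/ds$ has the additional term $t^{1-2n}(\dot x-\dot\gamma)(p-P)$.

**The corrected energy.** Put $E=\mathcal E-\sum\Psi$, where the sum is over all cores. From now on $e$ denotes the value of $E$ along a test curve.

For $e\ge r+t^n$, inequalities (3.4) and (3.7) hold for $E$ up to $O(t^{2n})$. In a core, (3.8) gives $dE/ds-e'\le C-t^{-n}/2$. Therefore
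$$\frac{dE}{ds}-e'\le-\frac{e-r}{3}\qquad(e\ge r+t^n),\tag{3.9}$$
except on the part $d\ge2$ of an elastic wedge. There the bound is $-c(K+\Delta_*)$, because $\Delta_*$ exceeds a power of $t$ that is independent of $n$.

By (T1) we obtain the following persistence property.

**(P)** Let $e(s)$ be tame, and suppose $E\ge e$ at some sufficiently small time. Then $E\ge e$ at earlier times, as long as $x$ stays in pieces where $E$ is defined and $e\ge r+t^n$. In inner pieces and cores, the extremal keeps its direction during this time.

The last statement holds because $q$ cannot vanish there, and by (3.8). Within a single band or inner wedge, (P) also holds for $\mathcal E$ and any tame $e>r$.

### 3.3. Proof of Theorem 3.1

Let $e_0$ be the maximum of the levels $r$ of all pieces.

**Lemma 3.2.** *If $n$ is large, then $E>e_0+t^n$ at arbitrarily small times.*

**Proof.** Suppose instead that eventually $E\le e_0+t^n$. By (3.3), each of the lines $\Gamma$ used above satisfies
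$$c_0|\Delta|\le e_0-r_\Gamma+2t^n.\tag{3.10}$$

*Step 1. For $T$ and for terminal wedges, $e_0-r\ge t^{n_0}$ with $n_0$ independent of $n$.*

For terminal wedges this follows from (3.10) and, in the elastic case, from the visits of $x$ to $d=4$. For $T$ it follows from (3.10) if $\Delta\ne0$.

Suppose $\Delta\equiv0$ on $T$. Since there is no neutral face, $T$ contains a closed strip on which $\partial_p\mathcal H(P_0)=\{0\}$. To cross that strip, $x$ needs $|dz/ds|\ge t$ at some time. The minimum of $K$ over such states is a positive subanalytic function of $t$, so it exceeds a fixed power of $t$. Since $\mathcal E=r+K$ on $T$, the claim follows.

*Step 2. Choice of a piece.*

Choose $\nu\in(n-1,n)$ different from the finitely many limits $\lim\log(e_0-r)/s$. Call a function *negligible* if it is $O(t^{\nu+\epsilon})$ for some $\epsilon>0$. Each difference $e_0-r$ is either negligible or much larger than $t^\nu$.

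Call a piece, or a line $\Gamma$, *high* if its level differs from $e_0$ negligibly. High pieces exist. By Step 1, neither $T$ nor a terminal wedge is high. Let $B$ be a high piece with no high piece between it and $T$.

*Step 3. At arbitrarily small times, $x$ enters $B$ from the side of $T$ with $E\ge e_0-t^\nu$.*

For a core this follows from $\mathcal E\ge r-O(t^N)$.

On a high line, $\Delta$ is negligible by (3.10), and so is $e_0-W$. Hence it suffices to show that the boundary of $B$ facing $T$ is high. Moreover, both sides of a band or of a collar are high as soon as one is. This settles the case of a band.

Let $B$ be a wedge. One of its collars is high. Since $W$ increases towards the summit, the collar at the summit is high. In the second alternative of (∗), the oscillation of $W$ is then negligible, so both collars are high.

It remains to treat the first alternative of (∗) when the summit faces away from $T$. Then all four crossings in (3.3) are directed away from $T$. Take a line with $r_\Gamma=r$, and apply (P) within $B$ to $\mathcal E$ and the level $r+\frac12c_0|\Delta|_\Gamma$. It shows that $x$ entered $B$ from the side of $T$ with $\mathcal E>r$, as required.

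*Step 4. Contradiction.*

Apply (P) with the level $e_0-t^\nu$. Before such an entry, $x$ crossed $T$ with $|E-e_0|\le t^\nu$. During that crossing, $K\ge t^{n_0}/2$ by Step 1. By (3.4) and (T1),
$$\frac{d}{ds}(E-e_0)\le-\frac{t^{n_0}}5.$$
If $T$ has exponent $\alpha$, the crossing takes $s$-time at least $ct^{\alpha}$. Over its first part of that length, $E-e_0$ falls by at least $ct^{n_0+\alpha}$. This is impossible for $n>n_0+\alpha+1$. ∎

**End of the proof of Theorem 3.1.** Start at a small time with $E>e_0+t^n$ and apply (P). No earlier return from an absorbing wedge is possible, since such a return has $\mathcal E<r$. Hence neither terminal piece is absorbing, and $E\ge e_0+t^n$ for all small $t$.

By (3.8), $x$ cannot turn back inside a core. So both terminal pieces are elastic wedges.

Let $e_i$ be the value of $W$ at the far end of terminal wedge $i$, for $i=1,2$. During each visit $q$ vanishes, and at that moment $E<e_i$. By (P), eventually
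$$e_0+t^n\le E<\min(e_1,e_2).$$
For $e$ in this range, define $z_i(s,e)$ in wedge $i$ by $W(s,z_i)=e$ and $d\ge3$. Put
$$Z(s,e)=\log(e-e_0)+z_1(s,e)+z_2(s,e).$$
This function is tame and $O(|s|)$, and
$$Z_e=\frac1{e-e_0}+\frac1{\Delta_*(z_1)}+\frac1{\Delta_*(z_2)}.$$

We claim that $Z_e\,(dE/ds-e')\le-c$ along every test curve in this range, with a fixed $c>0$. Where (3.9) holds, use the first term of $Z_e$. On the part $d\ge2$ of wedge $i$, we have $K=\int_z^{z_i}\Delta_*+O(t^{2n})$. Hence $\Delta_*(z_i)\le C(K+\Delta_*(z))$, and (3.7) gives the claim.

By (T1), $Z'=Z/s+o(1)$ along test curves. Therefore the extremal eventually satisfies
$$\frac{dZ}{ds}\le\frac Zs-\frac c2,\qquad\text{that is,}\qquad\frac d{ds}\Big(\frac Zs\Big)\ge\frac c{2|s|}.$$
The right side is not integrable at $s=-\infty$, while $Z/s$ is bounded. So $\mathcal C$ has at most one element, and Lemma 3.1 completes the proof. ∎

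## 4. Structure of an extremal on the interval

**Theorem 4.1.** *Assume (A) and that $L$ has no neutral face. Let $x$ be a Pontryagin extremal on $[t_0,t_1]$. Then:*

*(i) $x$ is piecewise analytic; in particular, it has finitely many angular points;*

*(ii) for every subanalytic $G\subset\Omega\times\mathbb R$, the set of times with $(t,x(t),\dot x(t))\in G$ is a finite union of points and intervals;*

*(iii) each of the Weierstrass and Legendre conditions degenerates along $x$ only at finitely many points and on finitely many intervals.*

**Proof.** By compactness, translation and time reversal, it suffices to work in a right neighbourhood of $t=0$, with $x(0)=0$. If $x$ eventually coincides with a Puiseux curve, (i) and (ii) are clear there. Otherwise, by Theorem 3.1, its graph eventually lies in one open cell of any given subanalytic decomposition of the plane.

Let $P(t,x)$ be bounded and subanalytic, and select $\varphi\in\partial_pH(P)$ subanalytically. Refine the decomposition so that, on the cell containing the graph, $P$, $\varphi$ and $H(P)$ are analytic, $\Delta_P$ has constant sign, and Proposition 2.2 applies. As in (2.3), $q=p-P$ satisfies
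$$\dot q=-\Delta_P+O(|q|)$$
locally uniformly in $t>0$. Hence $q$ has at most one zero, unless both $q\equiv0$ and $\Delta_P\equiv0$.

It follows that $(t,x,p)$ eventually lies in one cell of any cylindrical subanalytic decomposition of phase space. Choose a decomposition on whose cells $H$ is analytic.

If the cell is open, (1.3) is an analytic differential equation. If the cell is a graph $p=P(t,x)$, then $\Delta_P\equiv0$. Since there is no neutral face, after a refinement $\partial_pH(P)$ is a single analytic function $f(t,x)$, and $\dot x=f(t,x)$.

In both cases $x$ is analytic for small $t>0$, and $\dot x$ is a subanalytic function of $(t,x,p)$. A further refinement gives (ii).

By (ii), $\dot x-c$ eventually has constant sign for each constant $c$. As $\dot x$ is bounded, it has a limit at $0+$, which proves (i).

For (iii), the set $\{L_{vv}=0\}$ is analytic. The set of $(t,x,v)$ for which $\partial_pH(t,x,\pi(t,x,v))$ is a nontrivial interval is subanalytic by (A). These are the two sets of degeneration, so (ii) applies. ∎

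**Theorem 4.2.** *Under (A), the following statements are equivalent:*

*(a) $L$ has no neutral face;*

*(b) every Pontryagin extremal on a compact interval is piecewise analytic;*

*(c) for every interval and all boundary values, every Lipschitz strong local minimizer of (1.1) is piecewise analytic;*

*(d) every such minimizer is piecewise $C^1$.*

**Proof.** Theorem 4.1 gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate.

Suppose there is a neutral face. On a disc in $O$, choose $S$ with $S_x=P$ and $S_t=-H(P)$. Then $L\ge S_t+S_xv$, with equality at $v=v_\pm$. Every curve in the disc with $\dot x\in\{v_-,v_+\}$ is therefore a strong local minimizer for its own endpoints.

Choose a measurable set that, like its complement, has positive measure in every interval. Solve $\dot x=v_+$ on this set and $\dot x=v_-$ off it. The resulting minimizer is not $C^1$ on any interval, so (d) fails. ∎

**Corollary 4.1.** *Assume (A).*

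*(i) If $L_{vv}\ge0$, every Lipschitz solution of the integrated Euler equation on a compact interval is $C^1$ and is analytic outside a finite set. This applies in particular to weak local minimizers.*

*(ii) If $L=F(v)+U(t,x)$, $\Omega$ is connected and $U_x\not\equiv0$, every Pontryagin extremal is piecewise analytic.*

*(iii) For any $L$, the conclusion of Theorem 4.1 holds for $L+\epsilon x$ for all but countably many $\epsilon\in\mathbb R$.*

**Proof.** In (i), analyticity and superlinearity make $L$ strictly convex in $v$. So there are no faces, the Weierstrass condition is automatic, and $\dot x=H_p$ is continuous.

In (ii), the left side of (1.4) is $(v_--v_+)U_x$.

In (iii), the double supporting lines do not depend on $\epsilon$, and over open sets they form countably many analytic families. Adding $\epsilon x$ changes $\Delta_P$ by $-\epsilon$. So each family is neutral for at most one $\epsilon$. ∎

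## 5. Discussion and examples

Condition (1.4) is closely related to the equality-type condition of [11]. Suppose the Weierstrass condition degenerates along a smooth extremal, on an interval, for $\eta$ and $\eta'=\lambda\eta/(\lambda-1)$. Put $v_+=\dot x+\eta$ and $v_-=\dot x+\eta'$. Differentiating $L(v_+)-pv_+=L(v_-)-pv_-$ in time turns the left side of (1.4) into
$$\eta'\big(L_x(v_+)-L_x(\dot x)\big)-\eta\big(L_x(v_-)-L_x(\dot x)\big).$$
The vanishing of this expression is condition (4.2) of [11]. Along a single curve it is a necessary condition for a minimum. By Theorem 4.2, its validity on an open set is exactly what destroys piecewise smoothness. In all other scalar problems satisfying (A), the piecewise-smooth class contains every Lipschitz strong local minimizer, and degenerations at points and on intervals are the only ones that occur.

**Example 5.1.** The integrand $(v^2-1)^2$ has a neutral face, and every function with $|\dot x|=1$ is a minimizer. By Corollary 4.1(ii), adding any analytic potential with $U_x\not\equiv0$ makes all Pontryagin extremals piecewise analytic, whatever the order to which $U_x$ vanishes.

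**Example 5.2.** For $L=v^4/4-g(t)v$, the function with $\dot x=g^{1/3}$ is the unique minimizer for its endpoints. Taking $g=t$ shows that the exceptional points in Corollary 4.1(i) do occur. A $C^\infty$ function $g$ with infinitely many simple zeros shows that $C^\infty$ integrands admit no finite exceptional set, even for smoothness.

**Example 5.3.** Identify $\mathbb R^2$ with $\mathbb C$ and let
$$L=|tv-(1+i)x|^2+(|v|^2-2)^2,\qquad x(0)=0,\quad x(1)=1.$$
This integrand is polynomial and superlinear. Its unique minimizer is $x=t^{1+i}$, which is Lipschitz but has no derivative at $0$.

Next let $L=|v|^4+70|x|^2-20\,t\operatorname{Im}(\bar xv)$, which is strictly convex in $v$. Substitution shows that $x=t^{2+i}$ solves the Euler equation. This extremal meets the line $\operatorname{Im}x=0$ at infinitely many isolated times. Hence Theorems 3.1 and 4.1(ii) fail for two unknown functions, even when there are no faces at all.

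Our results concern Lipschitz extremals only. They say nothing about points of infinite derivative, and they give no bound on the number of arcs.

## References

1. A. A. Agrachev, M. Motta, *Second order optimality conditions for piecewise regular extremals in Optimal Control*, arXiv:2607.10434.
2. F. Boarotto, M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire 36 (2019); arXiv:1705.10055.
3. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
4. F. H. Clarke, R. B. Vinter, *Regularity of solutions to variational problems with polynomial Lagrangians*, Bull. Polish Acad. Sci. Math. 34 (1986).
5. G. Comte, J.-M. Lion, J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math. 44 (2000).
6. L. van den Dries, A. Macintyre, D. Marker, *The elementary theory of restricted analytic fields with exponentiation*, Ann. of Math. 140 (1994).
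7. L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).
8. A. T. Fuller, *Study of an optimum non-linear control system*, J. Electronics and Control 15 (1963).
9. D. Yu. Grigoriev, M. F. Singer, *Solving ordinary differential equations in terms of series with real exponents*, Trans. Amer. Math. Soc. 327 (1991).
10. J.-M. Lion, J.-P. Rolin, *Théorème de préparation pour les fonctions logarithmico-exponentielles*, Ann. Inst. Fourier 47 (1997).
11. M. J. Mardanov, T. K. Melikov, S. T. Melik, *Necessary conditions for a minimum in classical calculus of variation problems in the presence of various degenerations*, arXiv:2107.12010.
12. A. Miele, *Extremization of linear integrals by Green's theorem*, in: Optimization Techniques (G. Leitmann, ed.), Academic Press, 1962.
13. H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana 2 (1986).
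14. H. J. Sussmann, *The structure of time-optimal trajectories for single-input systems in the plane: the general real analytic case*, SIAM J. Control Optim. 25 (1987).
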